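# Robust concepts and relevant attributes: An inverse theorem for symmetric classes

Claude

*Autonomous unpublished manuscript*

**Abstract** Robust half-spaces can be learned from a number of examples that does not depend on the number of attributes. We determine which concept classes share this property. We work in the distribution-free model, and assume that the class is closed under rotations (for examples in the Euclidean unit ball) or under permutations of the attributes (for Boolean examples with normalized Hamming distance). Our main result is an inverse theorem. If such a class has VC-dimension $v$ on $\ell$-robust examples, where $0<\ell\le1$, then each of its concepts is determined on $2\ell$-robust examples by the relation of the input to $O(v/\ell^2)$ fixed exemplars. In the Euclidean case the label is a function of the length of the input and $O(v/\ell^2)$ linear forms. In the Boolean case it is a function of the number of ones in each of $2^{O(v/\ell^2)}$ blocks. For fixed small $\ell$, both bounds have the optimal dependence on $v$. For these classes, dimension-free learnability at every level of robustness is therefore equivalent to having few relevant attributes, to preservation by a rounded random projection, and to a dimension-free margin in a feature space.

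**Keywords** Learning · Robust concepts · Relevant attributes · Symmetry · Random projection

## 1. Introduction

When can a concept be learned from a few examples, however many attributes each example has? Arriaga and Vempala (2006) set two answers side by side. One is that the concept has few relevant attributes. The other, which they developed, is that the concept is *robust*: moving an example by a distance $\ell$ does not change its label. They used random projection to learn robust half-spaces, intersections of a few half-spaces, and balls, with sample sizes independent of the dimension $n$. They ended by asking for which classes robustness fails to reduce the complexity of learning.

Consider two categories of signals. A signal belongs to the first if it correlates with a certain unknown template. It belongs to the second if enough of its energy lies in a certain unknown subspace of dimension $n/2$. Both categories can have a wide gap between members and non-members. Yet the first is learned from a constant number of examples, while the second needs order $n$. The visible difference is that the first depends on one direction and the second on many.

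We show that, in the presence of symmetry, this is the only possible obstacle to dimension-free learning. Suppose that a class is closed under rotations and that $m$ examples suffice to learn it under every distribution on $\ell$-robust examples. Then each of its concepts depends, on $2\ell$-robust examples, only on the length of the input and on $O(m/\ell^2)$ linear combinations of the attributes. Nothing else is assumed about the concepts. So the two answers above coincide, once the relevant attributes may be linear combinations of the given ones. For Boolean classes closed under permutations, the relevant attributes are sums over blocks of coordinates. Both statements follow from one theorem, proved in Section 3.

Some symmetry must be assumed, since a class with a single concept is trivial to learn whatever that concept is. The assumption can be placed on the learner instead of the class. It then covers every algorithm that sees its examples only through a layer of neurons with independent standard Gaussian weights.

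Section 4 derives a characterization. For classes with either symmetry, five dimension-free properties are equivalent when each is required at every level of robustness: PAC learnability, few relevant attributes, preservation by a rounded random projection, a margin in a feature space, and a mistake bound. Next we prove a converse to the random projection method for a single concept, with no symmetry assumption. For rotation-invariant classes we then show that sample complexity, mistake bound and description length are polynomially related, allowing a constant factor in the robustness and polynomial factors in $1/\ell$. Finally, we show that the inverse theorem has the optimal dependence on the VC-dimension.

### 1.1. Related work

Dimension-free bounds for robust concepts have mostly been proved one class at a time; see Klivans and Servedio (2008) and Patel and Vempala (2026) for polyhedra. Functions of a few linear forms, called multi-index models or linear juntas, are a standard *assumption* (e.g., De et al., 2019). To our knowledge, this structure has not previously been derived from distribution-free learnability.

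Alon et al. (2021) showed that the VC-dimension characterizes learnability of partial concept classes, which include robust classes. This says nothing about the form of the concepts. Ben-David et al. (2002) and Ashlagi et al. (2026) showed, in different senses, that learnability cannot in general be explained by a linear embedding with a margin. Theorem 3 gives such an explanation under symmetry, with an embedding that depends on $\ell$.

Ng (2004), Li et al. (2021) and Abbe and Boix-Adserà (2022) proved lower bounds for symmetric learners. From this line of work we take the observation that a symmetric learner for one target also learns all its images under the symmetry.

The result closest in form to our Boolean theorem is due to Blais and Yoshida (2016). They proved that a property is testable from a constant number of random coordinates if and only if it is essentially a function of boundedly many block sums. Their tester knows the property and sees little of the input. Our learner does not know the concept and sees its inputs in full. Like them, we use an entropy increment in the style of Tao (2006).

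## 2. The model

We treat two settings together. Each has a set $X$ of examples, a distance $d$, and a group $G$ of isometries that preserves $X$.

- **(E)** $X$ is the closed unit ball of $\mathbb R^n$, $d$ is the Euclidean distance, and $G$ is the orthogonal group. We call its elements rotations. A concept is a function $c:\mathbb R^n\to\{\pm1\}$.
- **(H)** $X=\{0,1\}^n$, $d$ is the fraction of coordinates in which two strings differ, and $G$ permutes the coordinates. A concept is a function $c:X\to\{\pm1\}$.

A class $\mathcal C$ is *invariant* if $c\circ g\in\mathcal C$ for all $c\in\mathcal C$ and $g\in G$. The *orbit* of $c$ is the class $\{c\circ g:g\in G\}$.

**Definition 1.** An example $x\in X$ is *$\ell$-robust* for $c$ if $c(y)=c(x)$ whenever $d(x,y)\le\ell$. A class *shatters* $z_1,\dots,z_m\in X$ *at scale $\ell$* if, for every $\sigma\in\{\pm1\}^m$, it contains a concept for which each $z_j$ is $\ell$-robust and has label $\sigma_j$. The largest such $m$ is $\mathrm{VC}_\ell(\mathcal C)$.

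We will repeatedly use the following consequence of the triangle inequality:

$$x\text{ is }(\ell+\eta)\text{-robust},\ \ y\in X,\ \ d(x,y)\le\eta\quad\Longrightarrow\quad y\text{ is }\ell\text{-robust and }c(y)=c(x).\tag{1}$$

The next definition counts relevant attributes.

**Definition 2.** The *rank* $r_\ell(c)$ is defined as follows.

- In (E), it is the least dimension of a subspace $V$ such that any two $\ell$-robust examples with the same length and the same orthogonal projection onto $V$ have the same label.
- In (H), it is the least number of blocks in a partition of the coordinates such that any two $\ell$-robust examples with the same number of ones in each block have the same label.

The rank is nonincreasing in $\ell$. In (E), half-spaces and balls have rank at most 1, and any Boolean function of $t$ half-spaces has rank at most $t$.

### 2.1. Connection to existing models

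As in Arriaga and Vempala (2006), a learner receives labelled examples from an unknown distribution supported on the $\ell$-robust examples of the target. Leaving each concept undefined on its other examples gives a partial concept class of VC-dimension $\mathrm{VC}_\ell(\mathcal C)$. Hence $O((\mathrm{VC}_\ell(\mathcal C)+\log(1/\delta))/\epsilon)$ examples suffice for error $\epsilon$ with probability $1-\delta$ (Alon et al., 2021; Aden-Ali et al., 2023).

Conversely, suppose $2m$ points are shattered. Take the uniform distribution on them and a random labelling. After $m$ examples, the test point is unseen with probability at least $1/2$. So some labelling forces expected error at least $1/4$.

A learner is *symmetric* if applying the same $g\in G$ to the training examples and the test example does not change the distribution of its prediction. Let $R$ be a random $n\times k$ matrix, and suppose a learner has access only to the labels and the vectors $R^Tx$. It is symmetric in (E) if the entries of $R$ are independent $N(0,1)$, and in (H) if they are i.i.d. from any distribution. Gradient descent on a fully connected network with such a random first layer is also symmetric (Ng, 2004; Li et al., 2021).

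## 3. The main tool: exemplars

For a finite set $Y\subseteq X$, let $G_Y$ be the subgroup that fixes every point of $Y$. If some $g\in G_Y$ maps $x$ to $x'$, then $x$ and $x'$ cannot be told apart by comparing them with $Y$. An approximate version of this is measured by

$$\Delta(x,x';Y)=\min_{g\in G_Y}d(gx,x').$$

A *chain* is a sequence of pairs $(x_1,x_1'),\dots,(x_K,x_K')$ of points of $X$ such that, for each $j$, we have $x_j\ne x_j'$ and some element of $G$ maps $x_j$ to $x_j'$ while fixing all points of the earlier pairs.

The plan is as follows. A concept of large rank has a long chain of pairs with opposite labels. The next lemma shows that a small set can distinguish only a few pairs of a chain. This will let us change the labels of many points independently, and so shatter them.

**Lemma 1.** *In both settings, every chain and every finite $Y\subseteq X$ satisfy*

$$\sum_{j=1}^K\Delta(x_j,x_j';Y)^2\le4|Y|.$$

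**Proof:** Write $\Delta_j=\Delta(x_j,x_j';Y)$.

*Setting (E).* The points $x_j$ and $x_j'$ have the same length, and the same inner product with every earlier point. So the vectors $u_j=(x_j-x_j')/\|x_j-x_j'\|$ are orthonormal, and the reflection $I-2u_ju_j^T$ maps $x_j$ to $x_j'$.

Let $P$ be the orthogonal projection onto the span of $Y$, and put $\theta_j=\|Pu_j\|$. Then $\sum_j\theta_j^2\le\operatorname{tr}P\le|Y|$, so it suffices to show that $\Delta_j\le2\theta_j$. This is clear if $\theta_j=1$. Otherwise let $w$ be the unit vector in the direction of $u_j-Pu_j$. The reflection $I-2ww^T$ belongs to $G_Y$, and the sine of the angle between $u_j$ and $w$ is $\theta_j$. Therefore

$$\Delta_j\le\|(I-2ww^T)x_j-(I-2u_ju_j^T)x_j\|\le2\|u_ju_j^T-ww^T\|_{\rm op}=2\theta_j.$$

*Setting (H).* Choose a coordinate uniformly at random, and view each string as the random bit that it has there. Let $\mathcal F_j$ be the $\sigma$-field generated by the first $j$ pairs, with $\mathcal F_0$ trivial. Let $Z$ be the tuple of bits given by $Y$.

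Put $D_j=x_j-x_j'$. This variable is $\mathcal F_j$-measurable and $|D_j|\le1$. A permutation that fixes the earlier strings preserves each atom of $\mathcal F_{j-1}$, so $\mathsf E(D_j\mid\mathcal F_{j-1})=0$.

The group $G_Y$ permutes coordinates freely within each level set of $Z$. Within one level set, the least number of disagreements between a permuted $x_j$ and $x_j'$ is the difference of their numbers of ones. Writing $p_j$ for the conditional distribution of $Z$ given $\mathcal F_j$, we get

$$\Delta_j=\sum_z\big|\mathsf E(D_j\mathbf 1_{Z=z})\big|=\sum_z\big|\mathsf E\big(D_j(p_j(z)-p_{j-1}(z))\big)\big|\le\mathsf E\|p_j-p_{j-1}\|_1.$$

By the inequalities of Jensen and Pinsker,

$$\Delta_j^2\le2\,\mathsf E\,\mathrm{KL}(p_j\,\|\,p_{j-1})=2\big(H(Z\mid\mathcal F_{j-1})-H(Z\mid\mathcal F_j)\big).$$

The sum over $j$ telescopes to at most $2H(Z)\le2|Y|\ln2$. □

For $A\subseteq X$, let $A^\eta$ be the set of points of $X$ within distance $\eta$ of some point of $A$.

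**Theorem 1.** *In either setting, let $0<\eta\le1$ and let $A,B\subseteq X$ satisfy $A^\eta\cap B=\emptyset$. Suppose there is no set $S$ of $v+1$ points such that, for every $I\subseteq S$, some $g\in G$ maps $I$ into $A^\eta$ and $S\setminus I$ into $B$. Then there is a set $Y\subseteq A\cup B$ with $|Y|\le68v/\eta^2$ such that no element of $G_Y$ maps a point of $B$ into $A$.*

**Proof:** Consider chains with $x_j\in B$ and $x_j'\in A$ for all $j$. We show that every such chain has length $K\le34v/\eta^2$. The theorem follows by taking for $Y$ the points of a chain that cannot be extended.

Suppose that $K>34v/\eta^2$. Then $K\ge2v+1$ and $K-2v\ge32v/\eta^2$. Choose distinct indices $j_1,\dots,j_{2v+1}$ uniformly at random. For a chosen index $j$, let $Y_j$ consist of both points of each of the *other* chosen pairs, so that $|Y_j|\le4v$. Call $j$ *good* if $\Delta(x_j,x_j';Y_j)\le\eta$.

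Fix $t$ and condition on all the chosen indices except $j_t$. This determines $Y_{j_t}$, and $j_t$ is uniform among $K-2v$ indices. By Lemma 1, at most $16v/\eta^2$ of these fail to be good. So $j_t$ is good with probability at least $1/2$, and the expected number of good indices exceeds $v$. Fix an outcome with a set $J$ of $v+1$ good indices. For $j\in J$ choose $g_j\in G_{Y_j}$ with $d(g_jx_j,x_j')\le\eta$.

Given $I\subseteq J$, let $g$ be the product of the $g_i$ with $i\in I$, in any order. If $j\in J\setminus I$, every factor fixes $x_j$, so $gx_j=x_j\in B$. If $j\in I$, write $g=hg_jh'$, where $h$ and $h'$ are products of the other factors. Both $h$ and $h'$ fix $x_j$ and $x_j'$. Hence

$$d(gx_j,x_j')=d(hg_jx_j,hx_j')=d(g_jx_j,x_j')\le\eta,$$

and $gx_j\in A^\eta$. The points $x_j$, $j\in J$, are distinct because $A^\eta$ and $B$ are disjoint. They form a set $S$ of the kind that was excluded. □

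Note that the errors do not accumulate in the product. Each factor moves one chosen point approximately and fixes all the other chosen points exactly.

**Theorem 2 (Inverse theorem).** *Let $\ell>0$ and $0<\eta\le1$. Let $c$ belong to an invariant class $\mathcal C$ with $\mathrm{VC}_\ell(\mathcal C)\le v$. There is a set $Y$ of at most $68v/\eta^2$ examples, each $(\ell+\eta)$-robust for $c$, such that two $(\ell+\eta)$-robust examples have the same label whenever an element of $G_Y$ maps one to the other. In particular,*

$$r_{\ell+\eta}(c)\le\frac{68v}{\eta^2}\quad\text{in (E)},\qquad r_{\ell+\eta}(c)\le2^{68v/\eta^2}\quad\text{in (H)}.$$

**Proof:** Let $A$ and $B$ be the positive and negative $(\ell+\eta)$-robust examples. By (1), all points of $A^\eta$ are $\ell$-robust and positive. A point $z$ is $\ell$-robust for $c\circ g$ exactly when $gz$ is $\ell$-robust for $c$. So a set $S$ as in Theorem 1 would be shattered by $\mathcal C$ at scale $\ell$. No such set exists, and Theorem 1 gives $Y$.

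In (E), let $V$ be the span of $Y$. Two points with the same length and the same projection onto $V$ are related by a rotation that fixes $V$ pointwise. In (H), put two coordinates in the same block if every string of $Y$ agrees on them. There are at most $2^{|Y|}$ blocks, and two strings with the same block sums are related by an element of $G_Y$. □

We call the points of $Y$ *exemplars* for $c$.

Theorem 1 needs slack on one side only. It therefore also applies to the discrete model of Arriaga and Vempala (2006, Section 5.2), in which only positive examples must be robust. There one defines shattering with that convention and takes $B$ to be the set of all negative examples.

**Corollary 1.** *Let $c$ be any concept and $0<\eta\le1$. Suppose a symmetric learner, given $m\ge1$ examples, has expected error less than $1/4$ under every distribution on the $\ell$-robust examples of $c$. Then $c$ has a set of at most $136m/\eta^2$ exemplars as in Theorem 2.*

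**Proof:** By symmetry, the learner has the same guarantee for every concept in the orbit of $c$. By Section 2.1, the orbit cannot shatter $2m$ points at scale $\ell$. Apply Theorem 2 to the orbit. □

## 4. Which robust concepts can be learned from few examples

Throughout this section $0<\ell\le1$. We use the standard fact that a ball of radius $\rho$ in $\mathbb R^k$ contains an $\alpha$-net with at most $(1+2\rho/\alpha)^k$ points.

### 4.1. Dimension-free learning

We first check that the method of Arriaga and Vempala applies to every concept of small rank. Let $R$ be an $n\times k$ matrix whose entries are independent and either all $N(0,1)$ or all uniform on $\{\pm1\}$. Write $\hat x=R^Tx/\sqrt k$. Their Corollary 2 states that, for $\|u\|,\|x\|\le1$ and $0<t<1$,

$$\mathsf P\big(|\hat u\cdot\hat x-u\cdot x|>t\big)\le4e^{-(t^2-t^3)k/4}.\tag{2}$$

In (H), we scale strings by $1/\sqrt n$ before taking inner products or projecting. Given a finite set $\mathcal N\subset\mathbb R^k$, the *summary* $s_R(x)$ is the point of $\mathcal N$ nearest to $\hat x$, with ties broken in a fixed order.

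**Lemma 2.** *Let $r\ge1$ and $0<\epsilon\le1/4$. There are $k=O(r^2\ell^{-4}\log(r/\epsilon))$ and a finite set $\mathcal N\subset\mathbb R^k$, depending only on $r,\ell,\epsilon$, with the following property. For every concept $c$ with $r_{\ell/2}(c)\le r$, there are decoders $h_R:\mathcal N\to\{\pm1\}$ such that every $\ell$-robust example $x$ satisfies*

$$\mathsf P_R\big(h_R(s_R(x))\ne c(x)\big)\le\epsilon.$$

**Proof:** Take the subspace or partition that witnesses the rank. In (E), let the $u_i$ be an orthonormal basis of $V$, and let $\Gamma$ be the group that fixes $V$ pointwise. In (H), let the $u_i$ be the scaled indicator vectors of the blocks, and let $\Gamma$ be the group that preserves each block. Define

$$a(x)=(\|x\|^2,\ u_1\cdot x,\ u_2\cdot x,\dots),\qquad\tau=\frac{\ell^2}{16r}.$$

We claim that $\ell$-robust examples $x,x'$ with $\|a(x)-a(x')\|_\infty\le\tau$ have the same label. In (H), $\min_{g\in\Gamma}d(gx,x')\le r\tau\le\ell/2$. In (E), writing $x_\perp$ for the component orthogonal to $V$,

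$$\min_{g\in\Gamma}\|gx-x'\|^2\le r\tau^2+\big|\|x_\perp\|^2-\|x'_\perp\|^2\big|\le r\tau^2+\tau+2r\tau\le\ell^2/4.$$

In both cases (1) shows that some $gx$, with $g\in\Gamma$, is $(\ell/2)$-robust and has the label of $x'$. By the definition of rank it also has the label of $x$. This proves the claim.

Let $\mathcal N$ be a $(\tau/10)$-net of the ball of radius 2 in $\mathbb R^k$. Apply (2) with $t=\tau/10$ to the pairs $(x,x)$, $(u_i,u_i)$ and $(u_i,x)$. For the stated $k$, all these estimates hold together with probability at least $1-\epsilon$. When they do, $\hat x$ and all the $\hat u_i$ have length less than 2. Then, for $s=s_R(x)$, the vector

$$(\|s\|^2,\ \hat u_1\cdot s,\ \hat u_2\cdot s,\dots)$$

differs from $a(x)$ by less than $\tau/2$ in each coordinate.

Let $h_R(s)=+1$ exactly when this vector differs by less than $\tau/2$, in each coordinate, from $a(x')$ for some positive $\ell$-robust $x'$. This is an open condition, so $h_R$ is measurable in $R$. By the claim, $h_R(s_R(x))=c(x)$ whenever the estimates hold. □

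**Summary Algorithm:**

1. Choose the random matrix $R$.
2. Obtain $m$ examples and compute their summaries.
3. Give each point of $\mathcal N$ the majority label of the examples that have it as their summary, breaking ties arbitrarily.
4. Label a future example by the label of its summary.

Apply Lemma 2 with $\epsilon\delta/4$ in place of $\epsilon$. By Markov's inequality, with probability at least $1-\delta/2$ the decoder has error at most $\epsilon/2$ on the given distribution. Step 3 minimizes the empirical error among $2^{|\mathcal N|}$ functions. By Hoeffding's inequality, $m=O((|\mathcal N|+\log(1/\delta))/\epsilon^2)$ examples then give error at most $\epsilon$ with probability $1-\delta$. For fixed $r,\ell,\epsilon,\delta$, the algorithm uses $O(n)$ arithmetic operations.

**Theorem 3.** *In either setting, let $\mathcal C_n$ be an invariant class on $n$ attributes, for $n=1,2,\dots$. The following are equivalent. In each statement, the bounds may depend on $\ell$ but not on $n$ or on the concept.*

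- *(a) For every $\ell$, the dimensions $\mathrm{VC}_\ell(\mathcal C_n)$ are bounded. Equivalently, a bounded number of examples suffices for each fixed $\epsilon,\delta$.*
- *(b) For every $\ell$, the ranks $r_\ell(c)$ of the concepts $c\in\mathcal C_n$ are bounded.*
- *(c) For every $\ell$, there are $k$ and a finite $\mathcal N\subset\mathbb R^k$ such that each $c\in\mathcal C_n$ has decoders that recover the label of each $\ell$-robust $x$ from $s_R(x)$ with probability at least $3/4$.*
- *(d) For every $\ell$, there are $\gamma>0$ and, for each $n$, a map $\phi$ from $X$ to the unit ball of a Hilbert space, such that each $c\in\mathcal C_n$ has a unit vector $w$ with $c(x)\langle w,\phi(x)\rangle\ge\gamma$ for all $\ell$-robust $x$.*
- *(e) For every $\ell$, the classes have deterministic online learners with a bounded number of mistakes on $\ell$-robust examples.*

**Proof:** Theorem 2, with both parameters equal to $\ell/2$, shows that (a) implies (b). Lemma 2 shows that (b) implies (c).

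Assume (c), and let $N=|\mathcal N|$. We use random binning, as in Rahimi and Recht (2007). Work in the space of square-integrable functions of $R$ with values in $\mathbb R^{\mathcal N}$. Let $\phi(x)$ be the function $R\mapsto e_{s_R(x)}$, and let $w$ be the function $R\mapsto h_R/\sqrt N$. Both are unit vectors, and

$$c(x)\langle w,\phi(x)\rangle=\frac{\mathsf E\big(c(x)\,h_R(s_R(x))\big)}{\sqrt N}\ge\frac1{2\sqrt N}.$$

This gives (d). Under (d), the Perceptron Algorithm makes at most $1/\gamma^2$ mistakes (Minsky & Papert, 1969), which gives (e). Finally, a shattered set of $m$ points forces $m$ mistakes, so (e) implies (a). □

Thus the Summary Algorithm, which needs to know only a bound on the rank, learns every invariant family satisfying (a) in time linear in $n$. The constants can be exponential in a polynomial of the rank and $1/\ell$.

### 4.2. The limits of random projection

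In (E), Lemma 2 has a converse for a single concept. It holds even if the decoder knows $R$ and receives the projection with infinite precision.

**Theorem 4.** *Let $c$ be any concept in (E), and let $R$ be an $n\times k$ matrix with independent $N(0,1)$ entries. Suppose there is a measurable $\{\pm1\}$-valued function $h$ with $\mathsf P(h(R,R^Tx)=c(x))\ge0.99$ for every $\ell$-robust $x$. Then*

$$r_{3\ell}(c)\le(330/\ell)^{k+2}.$$

**Proof:** We may assume $k<n$, since the rank is at most $n$. Every concept $c\circ g$ has an equally good decoder, namely $h(gR,\cdot)$. Suppose that the orbit of $c$ shatters $z_1,\dots,z_m$ at scale $2\ell$. Let $h_\sigma$ be the decoder of a concept that realizes the labelling $\sigma$.

Let $\xi$ be a standard Gaussian vector in $\mathbb R^n$, independent of $R$, and put

$$\tilde z_j=\Big(1-\frac\ell2\Big)z_j+\frac{\ell}{20\sqrt n}\,\xi.$$

With probability at least $0.99$ we have $\|\xi\|\le10\sqrt n$. In that case $\tilde z_j\in X$ and $\|\tilde z_j-z_j\|\le\ell$. By (1), for all $\sigma$ and $j$,

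$$\mathsf E\big(\sigma_jh_\sigma(R,R^T\tilde z_j)\big)\ge0.96.\tag{3}$$

Given $R$, the vector $R^T\tilde z_j$ is determined by the orthogonal projection of $\tilde z_j$ onto the column space of $R$. Multiply this projection by $20\sqrt n/\ell$. It becomes a $k$-dimensional Gaussian with identity covariance, some mean $\mu_j$, and density $f_j$. The column space is uniformly random, so $\mathsf E\|\mu_j\|^2\le400k/\ell^2$.

Put $\Lambda=40000/\ell^2$, and call $j$ *typical* if $\|\mu_j\|^2\le\Lambda k$. Each $j$ is typical with probability at least $0.99$. For typical $j$ and every $w$,

$$\|w-\mu_j\|^2\ge\frac{\|w\|^2}{1+\Lambda}-\frac{\|\mu_j\|^2}{\Lambda}\ge\frac{\|w\|^2}{1+\Lambda}-k.$$

With maxima and sums restricted to typical $j$, it follows that

$$\int\max_jf_j\le\big(e(1+\Lambda)\big)^{k/2}\le(330/\ell)^k=:N.$$

For fixed $R$ and uniformly random $\sigma$, the Cauchy–Schwarz inequality gives

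$$\mathsf E_\sigma\int h_\sigma\sum_j\sigma_jf_j\le\int\Big(\sum_jf_j^2\Big)^{1/2}\le\int\Big(\max_jf_j\cdot\sum_jf_j\Big)^{1/2}\le\sqrt{Nm}.$$

Now sum (3) over all $j$ and average over $\sigma$. The indices that are not typical contribute at most $0.01m$. So $0.95m\le\sqrt{Nm}$, and $m\le2N$. Theorem 2, applied to the orbit at scale $2\ell$ with $\eta=\ell$, gives $r_{3\ell}(c)\le136N/\ell^2$. This implies the stated bound. □

Up to a constant factor in the robustness, then, Gaussian projection to bounded dimension preserves exactly the concepts of bounded rank.

### 4.3. Polynomial bounds for rotation-invariant classes

Rank alone does not determine the sample complexity within polynomial factors, because a class may use many different functions of its relevant attributes. In (E) we can control the number of these functions too.

A *link* of dimension $t$ is a function $\psi:\mathbb R^{t+1}\to\{\pm1\}$. For a $t\times n$ matrix $U$ with orthonormal rows, put

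$$q_U(x)=\big(Ux,\ \|x-U^TUx\|\big).$$

A list $\Psi$ of links *describes $\mathcal C$ at scale $\rho$ with tolerance $\tau$* if each $c\in\mathcal C$ has a link $\psi\in\Psi$ and a matrix $U$ such that

$$\psi(q)=c(x)\quad\text{whenever }x\text{ is }\rho\text{-robust and }\|q-q_U(x)\|\le\tau.$$

**Theorem 5.** *In (E), let $\mathcal C$ be an invariant class with $\mathrm{VC}_\ell(\mathcal C)\le v$, where $v\ge1$, and let $0<\eta\le1$. There is an integer $L=O\big((v/\eta)^2\log^2(2v/\eta)\big)$ such that:*

1. *$\mathcal C$ has a deterministic online learner that makes at most $L$ mistakes on $(\ell+\eta)$-robust examples.*
2. *$\mathcal C$ is described at scale $\ell+2\eta$, with tolerance $\eta/3$, by a list of $\exp(O(L^2\log(7/\eta)))$ links of dimension at most $L$.*

*Conversely, suppose a class is described at scale $\rho$, with tolerance $0<\tau\le1$, by a list $\Psi$ of links of dimension at most $r$, where $r\ge1$. Then its dimension $\mathrm{VC}_\rho$ is $O\big(\log|\Psi|+r^2\tau^{-4}\log(2r/\tau)\big)$.*

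**Proof:** Part 1 is proved in the appendix. For part 2, fix the learner of part 1, and suppose first that $n>L$. Identify $\mathbb R^t$ with the span of the first $t$ coordinates. Let $\mathcal N_t$ be an $(\eta/3)$-net of its unit ball.

Given $c\in\mathcal C$, we maintain a concept $c'$ in its orbit and a sequence of labelled points $p_1\in\mathcal N_1,\dots,p_t\in\mathcal N_t$. These points are $(\ell+\eta)$-robust for $c'$ with the given labels, and the learner errs on each of them in turn. Hence $t\le L$. We start with $c'=c$ and $t=0$.

Let $h$ be the learner's prediction rule after this sequence, and put

$$q(x)=\big(x_1,\dots,x_t,\ \|(x_{t+1},\dots,x_n)\|\big)\in\mathbb R^{t+1}.$$

Suppose there are an $(\ell+2\eta)$-robust example $x$ of $c'$ and a point $p\in\mathcal N_{t+1}$ with $\|p-q(x)\|\le\eta$ and $h(p)\ne c'(x)$. Choose a rotation $g$ that fixes $\mathbb R^t$ pointwise and maps $x$ to $q(x)$. Append $p$ with the label $c'(x)$, and then replace $c'$ by $c'\circ g^{-1}$. The earlier points keep their labels and their robustness. By (1), the new point also meets our requirements.

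This process must stop. When it does, define $\psi(q)$ to be the value of $h$ at the point of $\mathcal N_{t+1}$ nearest to $q$. If $\|q-q(x)\|\le\eta/3$, this net point is within $\eta$ of $q(x)$. So $\psi(q)=c'(x)$ whenever $x$ is $(\ell+2\eta)$-robust for $c'$. Undoing the rotations gives the matrix $U$ for $c$.

The link $\psi$ depends only on the labelled sequence, and there are at most $(2(7/\eta)^{L+1}+1)^L$ such sequences. If $n\le L$, use a net of the unit ball of $\mathbb R^n$ at every step, make no rotations, and take $U$ to be the identity. The same count applies.

For the converse we use a covering argument of perceptron type (cf. Zhang, 2002). Let $z_1,\dots,z_m$ be shattered at scale $\rho$, and put $\alpha=\tau^2/(4\sqrt r)$. Given a unit vector $u$, start with $w=0$. While some $j$ has $|(u-w)\cdot z_j|>\alpha$, add $\pm\alpha z_j$ to $w$, using the sign of that inner product. Each step decreases $\|u-w\|^2$ by more than $\alpha^2$. So the final $w$ is one of at most $(2m+1)^{1/\alpha^2}$ vectors.

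Do this for each row of $U$. This estimates every $Uz_j$ within $\beta=\tau^2/4$, and hence $\|Uz_j\|^2$ within $3\beta$. Since $\|z_j\|$ is fixed, we can estimate the last coordinate of $q_U(z_j)$ within $\sqrt{3\beta}$, replacing a negative quantity under the square root by zero. The total error is at most $\sqrt{\beta^2+3\beta}\le\tau$. The link and the vectors $w$ therefore determine the labelling, and

$$2^m\le|\Psi|\,(2m+1)^{16r^2/\tau^4}.$$

This gives the stated bound. □

### 4.4. Optimality

Fix $\ell,\eta>0$ with $\ell+\eta\le1/8$. The next theorem shows that the bounds of Theorem 2 cannot be improved to $o(v)$ in (E), or to $2^{o(v)}$ in (H).

**Theorem 6.**

1. *In (E), for every $r\ge1$ and $n\ge2r$, there is a concept with $r_{1/8}(c)=r$ whose orbit has $\mathrm{VC}_\ell\le4r/\ell^2$.*
2. *In (H), for every even $n\ge1/\ell$, there is a concept with $r_{1/8}(c)>n/100$ whose orbit has $\mathrm{VC}_\ell\le(\ln n)/\ell^2$.*

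**Proof:** *Part 1.* Let $P$ be an orthogonal projection of rank $r$, and let $c(x)=+1$ exactly when $\|Px\|>1/2$. Clearly the rank of $c$ is at most $r$. If $\dim V<r$, then $V^\perp$ contains a unit vector in the range of $P$ and a unit vector in its kernel. These are $(1/8)$-robust and have opposite labels. So $r_{1/8}(c)=r$.

An $\ell$-robust example satisfies $c(x)(\|Px\|^2-1/4)\ge\ell/2$. Suppose the orbit shatters $z_1,\dots,z_m$. Sum this inequality over the points and average over the labellings $\sigma$. Every rotated copy of $P$ has Frobenius norm $\sqrt r$, so

$$\frac{m\ell}2\le\sqrt r\ \mathsf E_\sigma\Big\|\sum_j\sigma_jz_jz_j^T\Big\|_F\le\sqrt{rm}.$$

Hence $m\le4r/\ell^2$.

*Part 2.* Split the coordinates into $n/2$ pairs. Let $f(x)$ be the fraction of pairs whose two bits differ, and let $c(x)=+1$ exactly when $f(x)>1/2$. Changing one bit changes $f$ by $2/n$. Since $\lfloor\ell n\rfloor\ge\ell n/2$, an $\ell$-robust example satisfies $c(x)(f(x)-1/2)\ge\ell$.

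Suppose the orbit shatters $z_1,\dots,z_m$. By averaging over the pairs, for every $\sigma$ there are coordinates $i,i'$ with

$$\sum_j\sigma_j\Big(\mathbf 1_{z_j(i)\ne z_j(i')}-\frac12\Big)\ge\ell m.$$

For fixed $i,i'$ and random $\sigma$, this has probability at most $e^{-2\ell^2m}$ by Hoeffding's inequality. So $n^2e^{-2\ell^2m}\ge1$, and $m\le(\ln n)/\ell^2$.

Now take any partition into $M\le n/100$ blocks. Form $x$ by setting each pair independently and uniformly to $01$ or $10$. Form $x'$ independently in the same way, using $00$ or $11$. On a block $W$, the difference between their numbers of ones has mean zero and variance at most $|W|$. So, for some outcome, the absolute differences sum to at most

$$\sum_W\sqrt{|W|}\le\sqrt{Mn}\le n/10.$$

There is thus a string $x''$ within distance $1/10$ of $x'$ that has the same block sums as $x$. Within distance $1/8$ of $x$ we have $f\ge3/4$. Within distance $1/8$ of $x''$ we have $f\le2(1/10+1/8)<1/2$. So $x$ and $x''$ are $(1/8)$-robust and have opposite labels. □

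Part 1 with $r=\lfloor n/2\rfloor$ is the second category of the introduction. By Theorem 2, its orbit needs $\Omega(n)$ examples. Thus robustness does not remove the dependence on $n$ even for threshold functions of degree two.

## 5. Discussion

### 5.1. Exemplars and categorization

Exemplar theories hold that a stimulus is classified by comparing it with stored instances (Medin & Schaffer, 1978; Nosofsky, 1986). Arriaga and Vempala proposed a mechanism that looks quite different: a layer of random neurons, followed by a learner.

Corollary 1 connects the two. Suppose that the layer is Gaussian, and that the system learns a category from $m$ examples under every distribution on its $\ell$-robust examples. Then membership of a $2\ell$-robust stimulus is a function of its length and its distances to $O(m/\ell^2)$ fixed instances. This holds however wide the layer is and however powerful the learner behind it. The conclusion concerns the form of the category. It does not say that the system stores those instances, or that it combines the distances in any particular way.

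### 5.2. Open problems

We have not determined the correct dependence on $\eta$ in Theorem 2, or whether the quadratic mistake bound in Theorem 5 is optimal.

In (H), the bound on the rank carries no information once $v$ is a sufficiently large multiple of $\eta^2\log n$. What structure is forced by polylogarithmic sample complexity?

Finally, our Euclidean results require closure under rotations. Is there an inverse theorem for classes in the unit ball that are closed only under permutations of the attributes?

## Appendix

**Proof:** (of Theorem 5, part 1.) A *mistake tree* is a complete binary tree with a point of $X$ at each internal node, and with the two edges leaving each node labelled $+1$ and $-1$. We require that each path from the root to a leaf has a concept in $\mathcal C$ for which its points are $(\ell+\eta)$-robust with the labels along the path. If no mistake tree has depth greater than $L$, the algorithm of Littlestone (1988) makes at most $L$ mistakes. This remains true for partial concepts (Alon et al., 2021). So it suffices to bound the depth $T\ge1$ of a mistake tree. Put $m=v+1\ge2$.

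We first move the tree to a space of low dimension, using the union bound familiar from restricted isometries (Baraniuk et al., 2008). For $b\le k$, the singular values of a $k\times b$ standard Gaussian matrix all lie within $\sqrt b+s$ of $\sqrt k$, except with probability $2e^{-s^2/2}$ (Davidson & Szarek, 2001). Take

$$s^2=2\ln(4T^m),\qquad k=\big\lceil9(\sqrt m+s)^2/\eta^2\big\rceil=O\big(v\eta^{-2}\log(2T)\big).$$

Let $Q=R^T/\sqrt k$, with $R$ Gaussian. Call a path *good* if, on the span of any $m$ or fewer of its points, all singular values of $Q$ are within $\eta/3$ of 1. Each path is good with probability at least $1/2$. Fix a $Q$ for which at least $2^{T-1}$ paths are good. If $k\ge n$, take instead $k=n$ and let $Q$ be the identity. In both cases regard $\mathbb R^k$ as a subspace of $\mathbb R^n$.

Let $\mathcal N$ be an $(\eta/3)$-net of the unit ball of $\mathbb R^k$, and let $\pi(x)$ be its nearest point to $Qx$. Consider at most $m$ points of a good path. By the polar decomposition of $Q$ on their span, there is a rotation $g$ with $gx\in\mathbb R^k$ and $\|Qx-gx\|\le\eta/3$ for each of them. Then $\|\pi(x)-Qx\|\le2\eta/3$, and so $\|\pi(x)-gx\|\le\eta$. Let $c$ be the concept of the path. By (1), these points $\pi(x)$ are $\ell$-robust for $c\circ g^{-1}\in\mathcal C$, with their original labels.

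Since $m\ge2$, no net point receives two different labels from one good path. Each good path therefore defines a partial labelling of $\mathcal N$. Any $m$ labels from one such labelling are realized by $\mathcal C$ at scale $\ell$. Hence the family of these partial labellings shatters no set of $v+1$ points.

We now count shattered sets, as in Pajor (1985). We claim that, at each node, the labellings of the good paths through it shatter at least as many subsets of $\mathcal N$ as there are such paths. At a good leaf, the empty set is shattered. At an internal node with point $x$, the labellings from each child are constant at $\pi(x)$, with opposite values for the two children. So no set shattered at a child contains $\pi(x)$. Every set shattered at a child is shattered at the node. If a set $S$ is shattered at both children, then $S\cup\{\pi(x)\}$ is also shattered at the node. The claim follows by induction.

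At the root we obtain $2^{T-1}\le(|\mathcal N|+1)^v\le(8/\eta)^{kv}$. Thus

$$T=O\big(v^2\eta^{-2}\log(2T)\log(8/\eta)\big),$$

which gives $T=O\big((v/\eta)^2\log^2(2v/\eta)\big)$. □

## References

Abbe, E., & Boix-Adserà, E. (2022). On the non-universality of deep learning: Quantifying the cost of symmetry. In *Proc. NeurIPS*.

Aden-Ali, I., Cherapanamjeri, Y., Shetty, A., & Zhivotovskiy, N. (2023). Optimal PAC bounds without uniform convergence. In *Proc. FOCS*.

Alon, N., Hanneke, S., Holzman, R., & Moran, S. (2021). A theory of PAC learnability of partial concept classes. In *Proc. FOCS*.

Arriaga, R. I., & Vempala, S. (2006). An algorithmic theory of learning: Robust concepts and random projection. *Machine Learning*, *63*, 161–182.

Ashlagi, Y., Livni, R., Moran, S., & Waknine, T. (2026). Margin in abstract spaces. arXiv:2603.07221.

Baraniuk, R., Davenport, M., DeVore, R., & Wakin, M. (2008). A simple proof of the restricted isometry property for random matrices. *Constructive Approximation*, *28*, 253–263.

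Ben-David, S., Eiron, N., & Simon, H. U. (2002). Limitations of learning via embeddings in Euclidean half spaces. *Journal of Machine Learning Research*, *3*, 441–461.

Blais, E., & Yoshida, Y. (2016). A characterization of constant-sample testable properties. arXiv:1612.06016.

Davidson, K. R., & Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the geometry of Banach spaces*, Vol. 1. North-Holland.

De, A., Mossel, E., & Neeman, J. (2019). Is your function low-dimensional? In *Proc. COLT*.

Klivans, A. R., & Servedio, R. A. (2008). Learning intersections of halfspaces with a margin. *Journal of Computer and System Sciences*, *74*, 35–48.

Li, Z., Zhang, Y., & Arora, S. (2021). Why are convolutional nets more sample-efficient than fully-connected nets? In *Proc. ICLR*.

Littlestone, N. (1988). Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, *2*, 285–318.

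Medin, D. L., & Schaffer, M. M. (1978). Context theory of classification learning. *Psychological Review*, *85*, 207–238.

Minsky, M., & Papert, S. (1969). *Perceptrons*. MIT Press.

Ng, A. Y. (2004). Feature selection, $L_1$ vs. $L_2$ regularization, and rotational invariance. In *Proc. ICML*.

Nosofsky, R. M. (1986). Attention, similarity, and the identification–categorization relationship. *Journal of Experimental Psychology: General*, *115*, 39–57.

Pajor, A. (1985). *Sous-espaces $\ell_1^n$ des espaces de Banach*. Hermann.

Patel, S., & Vempala, S. (2026). Tight bounds for learning polyhedra with a margin. arXiv:2604.14614.

Rahimi, A., & Recht, B. (2007). Random features for large-scale kernel machines. In *Proc. NIPS*.

Tao, T. (2006). Szemerédi's regularity lemma revisited. *Contributions to Discrete Mathematics*, *1*, 8–28.

Zhang, T. (2002). Covering number bounds of certain regularized linear function classes. *Journal of Machine Learning Research*, *2*, 527–550.
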